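\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CD}{\mathcal{D}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Off}{Off}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Information Flow Under Freezing:\\ Pathwidth Decides the Rate of Correlation Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Correlation rounding freezes, that is, conditions on, a few of many $\pm1$ random variables so that the others become nearly uncorrelated. Freezing at most $t$ variables can always reduce the average absolute covariance to $O(1/\sqrt t)$. Allen, O'Donnell and Zhou conjectured the rate $O(1/t)$. Their conjecture holds for two-state caterpillars and fails for a spin glass on the complete graph. We determine the hidden graphs on which it is true. For every fixed number $k\ge3$ of hidden states, it holds on a class of graphs {\it if and only if the class has bounded pathwidth}. In particular, it holds for hidden Markov models with any fixed number of states, and it fails for information flow trees with three states. On trees with $k$ states we prove the rate $O(\log k\log t/t)$. For $k=2^r$ and fixed $r$, this is optimal up to the $r$-fold iterated logarithm of $t$, however the frozen variables are chosen. When $k$ grows, the best frozen set achieves $\sqrt{\log k}/t$, up to logarithms in $t$, over the whole range $2\le k\le 2^t$.
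\end{abstract}

\section{Introduction}
Random variables that share a hidden cause become less dependent once some of them are known. Correlation rounding makes this quantitative: for any $\pm1$ variables, conditioning on a random set of some size $s\le t$ leaves average absolute covariance $O(1/\sqrt t)$~\cite{BRS,RT}. The number of variables conditioned on governs the running time of the rounding algorithms built on this fact. Allen, O'Donnell and Zhou conjectured that the true rate is $O(1/t)$~\cite[Conjecture~A]{AO}. Allen and O'Donnell proposed to test the conjecture on the leaves of information flow trees, and proved it for two-state caterpillars. Jain, Koehler and Risteski~\cite{JKR} later refuted the general statement with a spin glass in which every pair of variables interacts. This leaves the problem of which sparse structures satisfy the conjecture. To our knowledge, the bounds $\Omega(1/t)$ and $O(1/\sqrt t)$ were the best available even for a hidden path or tree with three states.

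A similar quantity appears in continual learning. Andle and Yasaei Sekeh~\cite{AS} measure the information flow out of a layer by the average absolute conditional correlation between its filters and those of the next layer. They argue that a layer with high connectivity must be {\it useful} for prediction, as witnessed by the sum of its filters, and they use the measure to decide what to freeze. The quantity in the conjecture is a connectivity of the same kind. We arrange the hidden variables in layers and ask:
\begin{itemize}
\item[(1)] {\it If connectivity across a layer forces filters to be useful for predicting that layer, how quickly does freezing exhaust it?}
\item[(2)] {\it Can information flow through a branching graph keep more connectivity than any sequence of narrow layers?}
\end{itemize}
Pathwidth measures how narrow the layers can be made, and the two answers meet at bounded pathwidth. We take the terminology of~\cite{AS} but use none of its theorems. Our contributions are:
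\begin{itemize}
\item Proving the rate $O((p+1)\log k/t)$ for models with $k$ hidden states on graphs of pathwidth $p$, and the rate $O(\log k\log t/t)$ on all trees.
\item Constructing trees with three hidden states on which every frozen set misses the conjectured rate.
\item Characterizing, for each $k\ge3$, the graph classes on which the conjecture holds.
\item Matching the upper bound on every tree up to an iterated logarithm when $k\ge4$ is fixed, and finding the dependence on $k$ up to logarithms in $t$.
\end{itemize}

\paragraph{Organization:} Section~\ref{sec:form} defines the models and their connectivity. Section~\ref{sec:study} states the theorems and lists the components of their proofs. Section~\ref{sec:rw} covers earlier work, and Section~\ref{sec:disc} examines the hypotheses and the remaining gaps. Complete proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}
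We observe binary variables, called filters, that are driven by hidden variables on a graph. Freezing a filter means conditioning on its value.

\noindent{\it Notations:}
\begin{itemize}
\item $t\ge2$: the number of filters that may be frozen. $k\ge2$: the number of hidden states.
\item $\log$: the logarithm to base two. Entropy $H$, mutual information $I$ and $\KL$ are in nats.
\item $\Log x:=\max\{1,\log x\}$. Its $r$-fold iterate is $\Log^{(r)}$, with $\Log^{(0)}x=x$.
\item $c,C$: positive absolute constants. $c_r$: a positive constant depending only on $r$.
\end{itemize}

\begin{definition}{\rm (Hidden Model)}
A {\it $k$-state model} on a finite nonempty graph $G$ has a hidden variable with at most $k$ values at each vertex. Their joint probability mass function is a product of nonnegative factors indexed by cliques of $G$. The model also has filters $X_1,\dots,X_n\in\{\pm1\}$, where $n\ge t+2$. Each filter is attached to one vertex, and a vertex may have any number of filters. Given the hidden variables, the filters are independent, and the law of each depends only on the state of its vertex.
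\end{definition}
When $G$ is a tree, this is an information flow tree with general channels~\cite{MP}. When $G$ is a path, it is a hidden Markov model. The caterpillars of~\cite{AO} are the paths with $k=2$ and symmetric channels.

\begin{definition}{\rm (Layers and Pathwidth)}
A {\it layering} (path decomposition) of $G$ is a sequence of vertex sets, called layers, such that each edge lies in some layer and each vertex lies in a nonempty interval of layers. The {\it pathwidth} of $G$ is the least $p$ for which there is a layering with at most $p+1$ vertices in every layer.
\end{definition}

\begin{definition}{\rm (Residual Connectivity)}
For a frozen set $J\subseteq[n]$, and for a size $s$, let
\begin{equation}
\Delta(J):=\avg_{u\ne v\in[n]\setminus J}\E\big|\Cov(X_u,X_v\mid X_J)\big|,
\qquad \Delta_s:=\avg_{|J|=s}\Delta(J).
\end{equation}
The {\it rounding rate} $\Phi_{G,k}(t)$ is the supremum of $\min_{0\le s\le t}\Delta_s$ over all $k$-state models on $G$.
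\end{definition}
The conjecture of Allen, O'Donnell and Zhou, restricted to $k$-state models on a class $\mathcal G$ of graphs, is the statement
\begin{equation}\label{eq:conj}
\sup_{G\in\mathcal G}\ \sup_{t\ge2}\ t\,\Phi_{G,k}(t)<\infty .
\end{equation}

\section{Correlation Rounding Performance Study}\label{sec:study}
We first bound the residual connectivity in terms of the width of the layers. We then show that branching makes a dependence on the width unavoidable.

\subsection{Layer Analysis}
Two filters on opposite sides of a layer can be correlated only if they are informative about that layer. A narrow layer has little entropy to be informative about, which gives the following bound.

\begin{theorem}\label{thm:upper}
If $G$ has pathwidth $p$, then
\begin{equation}
\Phi_{G,k}(t)\le\frac{8(p+1)\ln k}{t+1}.
\end{equation}
If $G$ is a tree, the bound also holds with $2+\log(t+2)$ in place of $p+1$.
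\end{theorem}

Thus every hidden Markov model with $k$ states has rate at most $16\ln k/(t+1)$. The bags of a tree decomposition of width $\tau$ form a tree model with $k^{\tau+1}$ states. Hence graphs of treewidth $\tau$ have rate $O((\tau+1)\log k\log t/t)$.

\subsection{Branching Analysis}
In a tree, new signals can enter at many depths and travel to the leaves together. We arrange that most of them stay uncertain after freezing, so that each depth adds to the connectivity.

\begin{theorem}\label{thm:lower}
Suppose $G$ has the complete binary tree of height $b\ge0$ as a minor, and put $x=\min\{b+2,\log t\}$.
\begin{itemize}
\item[(i)] There is a $3$-state model on $G$ with $\Delta(J)\ge c\Log x/t$ for every $J$ with $|J|\le t$.
\item[(ii)] For each $r\ge1$ there is a $2^r$-state model on $G$ with
$\displaystyle \Delta(J)\ge\frac{c_r\,x}{t\,\Log^{(r-1)}x}$ for every $J$ with $|J|\le t$.
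\end{itemize}
A tree of pathwidth $p\ge1$ satisfies the hypothesis with $b=p-1$.
\end{theorem}

For every tree $G$ of pathwidth $p\ge1$, the two theorems give
\begin{equation}\label{eq:twosided}
\frac{c_r\,x}{t\,\Log^{(r-1)}x}\ \le\ \Phi_{G,2^r}(t)\ \le\ \frac{C r\,x}{t},\qquad x=\min\{p+1,\log t\}.
\end{equation}
The worst tree therefore has rate $\Omega(\log t/(t\log\log t))$ with four states, and $\Omega(\log t/(t\log\log\log t))$ with eight.

Robertson and Seymour~\cite{RS} proved that, for each forest $F$, the graphs without an $F$ minor have bounded pathwidth. So a class of unbounded pathwidth has members to which Theorem~\ref{thm:lower}(i) applies with arbitrarily large $b$. Taking $t=2^{b+2}$ shows that (\ref{eq:conj}) fails for such a class. Together with Theorem~\ref{thm:upper}, this proves our main result.

\begin{theorem}\label{thm:main}
Fix $k\ge3$ and let $\mathcal G$ be any class of finite graphs. The conjecture (\ref{eq:conj}) holds if and only if $\mathcal G$ has bounded pathwidth.
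\end{theorem}

\subsection{A Bound Using an Optimal Frozen Set}
Theorem~\ref{thm:upper} is linear in $\log k$. If the frozen set may be adapted to the tree, the correct dependence is the square root.

\begin{theorem}\label{thm:wide}
Let $2\le k\le2^t$. With the supremum taken over all $k$-state models on all trees,
\begin{equation}
\frac{c\sqrt{\log k}}{t}\ \le\ \sup\ \min_{|J|\le t}\Delta(J)\ \le\ \frac{C\sqrt{\log k}\,\log^2t}{t}.
\end{equation}
The lower bound is attained with a single hidden vertex.
\end{theorem}
As $k$ goes from $2$ to $2^t$, this interpolates between the conjectured rate $1/t$ and the general rate $1/\sqrt t$.

\subsection{Key Components to Prove Theorems}
\noindent{\it Theorem~\ref{thm:upper}.}\\
{\bf (I)} Connectivity implies usefulness. If a layer with state $S$ lies between filters $u$ and $v$, then
$$\E|\Cov(X_u,X_v\mid X_J)|\le I(X_u;S\mid X_J)+I(X_v;S\mid X_J).$$
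{\bf (II)} Each pair is charged to the layer at its midpoint, so a filter is charged to a given layer at most twice.\\
{\bf (III)} Along a random freezing order, the total usefulness for a layer is at most its entropy.

\medskip\noindent{\it Theorem~\ref{thm:lower}.}\\
{\bf (I)} A carrier bit is sent down a $d$-ary tree with correlation $d^{-1/2}$. Each node adds a new signal, with alternating signs over its children.\\
{\bf (II)} The new signal cancels in the sum of all leaves below the node, and an alternating sum recovers it. So signals from different depths do not mask one another.\\
{\bf (III)} The information about a carrier bit is at most the average of the information about its children. So every frozen set leaves most signals uncertain.\\
{\bf (IV)} The added signal may itself be an output of the construction, at the cost of one more hidden bit. With three states, the added signal is a rare erasure.

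\medskip\noindent{\it Theorem~\ref{thm:wide}.}\\
{\bf (I)} Freezing independent numbers of filters on the two sides of an edge lets us apply the chain rule on both sides.\\
{\bf (II)} For the lower bound, each filter reads one weak projection of a wide hidden layer.

\section{Related Work}\label{sec:rw}
\paragraph{Correlation Rounding:} Decorrelation by random conditioning appears in~\cite{Mon,BRS,RT}, and our use of Pinsker's inequality and the chain rule follows~\cite{RT}. That argument bounds a covariance by the square root of a mutual information. Passing through a separating layer gives a linear bound. The closest work is~\cite{AO}, which poses the conjecture, observes that a star rules out any rate $o(1/t)$, and settles two-state caterpillars in a stronger form that holds for each size $s$. The counterexample of~\cite{JKR} is the Sherrington--Kirkpatrick model. Theorem~\ref{thm:wide} recovers their order $1/\sqrt t$ at $k=2^t$. Smirnov~\cite{Smi} recently studied covariances of multivariate totally positive laws, a class that contains two-state trees up to sign changes. We claim nothing new for two-state trees.

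\paragraph{Information Flow:} Broadcasting on trees is studied in~\cite{EKPS,MP}. Our carrier runs at the Kesten--Stigum threshold~\cite{KS}, and reading a bit from the sum of its descendants is classical in that subject. Recursions for the symmetrized relative entropy on trees were used by K\"ulske and Formentin~\cite{KF} to prove non-reconstruction. The relation between the pathwidth of a tree and its binary tree minors is known, see for example~\cite{MW}, and we include a proof for completeness. The connectivity in~\cite{AS} uses Pearson correlation, and freezing there fixes weights. Here we use covariance, and freezing fixes values.

\section{Discussion}\label{sec:disc}
\paragraph{The Hypotheses:} Theorem~\ref{thm:main} does not extend to $k=2$, for a standard reason. In a two-state tree, labels can be swapped from the root down so that every channel is monotone. All conditional covariances are then nonnegative by the FKG inequality~\cite{FKG}. Take $t+2$ random filters and freeze a random half. The mean of the frozen half predicts the mean of the other half with mean squared error $O(1/t)$, and this bounds the average conditional covariance up to a constant.

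The minimum over $s$ in $\Phi_{G,k}$ is also needed, even on paths. Let $U_0=U_n=1$ and let $U_1,\dots,U_{n-1}$ be independent uniform signs. The states $(U_{i-1},U_i)$ and filters $X_i=U_{i-1}U_i$ realize the parity example of~\cite{AO}, which has $\Delta_{n-2}=1$.

\paragraph{Analysis of Bounds:} The characterization in Theorem~\ref{thm:main} is exact, but the rates have gaps. The two sides of (\ref{eq:twosided}) differ by an iterated logarithm. For three states we place the rate of the worst tree only between $\log\log t/t$ and $\log t/t$. The two sides of Theorem~\ref{thm:wide} differ by a factor $\log^2t$.

\section{Conclusion}
With three or more hidden states, freezing reduces connectivity at the rate $1/t$ exactly when the hidden graphs can be arranged in layers of bounded width. Bounded treewidth is not sufficient, although it costs at most one logarithm. It remains to decide whether some fixed number of states forces the full factor $\log t$ on trees.

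\appendix
\section*{Appendices}

\section{Proof of Theorem~\ref{thm:upper}}
\begin{lemma}\label{lem:tree}
For every rooted tree $T$ there is an integer $b\ge0$ such that $T$ has pathwidth at most $b+1$, has at least $2^b$ childless vertices, and has the complete binary tree of height $b$ as a minor.
\end{lemma}
\begin{proof}
Put $b(v)=0$ if $v$ is childless. Otherwise let $b(v)$ be the maximum of $b$ over the children of $v$, plus one if two children attain that maximum. By induction, the subtree at $v$ has at least $2^{b(v)}$ childless vertices. It also has a complete binary tree minor of height $b(v)$ in which $v$ belongs to the branch set of the root.

Let $b$ be the value at the root of $T$. The vertices with value $b$ form a path from the root. If $b=0$, this path is all of $T$. Otherwise, by induction, each subtree hanging from the path has a layering with layers of size at most $b+1$. Visit the path vertices $v$ in order. List the layerings of the subtrees hanging from $v$, adding $v$ to every layer, and then list the path edge from $v$ to the next vertex. This is a layering of $T$ with layers of size at most $b+2$.
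\end{proof}

First suppose that $n=t+2$ and that $G$ has a layering with layers of size at most $q$. Assign each filter to a layer containing its vertex, and number the filters in the order of their layers. Let $S_z$ be the tuple of hidden states in the layer of filter $z$, so $H(S_z)\le q\ln k$. A layer separates the vertices before it from those after it. Hence, given $S_z$, the three groups $(X_i)_{i<z}$, $X_z$ and $(X_i)_{i>z}$ are independent.

Let $u<v$, let $u\le z\le v$, and let $J$ avoid $u$ and $v$. Then $X_u$ and $X_v$ are independent given $(S_z,X_J)$. Put $D_u=\E[X_u\mid S_z,X_J]-\E[X_u\mid X_J]$, and define $D_v$ likewise. The law of total covariance gives $\Cov(X_u,X_v\mid X_J)=\E[D_uD_v\mid X_J]$. Pinsker's inequality gives $\E D_u^2\le2I(X_u;S_z\mid X_J)$. Since $|D_uD_v|\le(D_u^2+D_v^2)/2$,
\begin{equation}\label{eq:useful}
\E|\Cov(X_u,X_v\mid X_J)|\le I(X_u;S_z\mid X_J)+I(X_v;S_z\mid X_J).
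\end{equation}

Let $\iota_s(u,z)$ be the average of $I(X_u;S_z\mid X_J)$ over the $s$-subsets $J$ of $[n]\setminus\{u\}$. Such a subset avoids $v$ with probability $(n-1-s)/(n-1)$. As mutual information is nonnegative, its average over the subsets avoiding $v$ is at most $\frac{n-1}{n-1-s}\iota_s(u,z)$. Apply (\ref{eq:useful}) with $z=\lfloor(u+v)/2\rfloor$. For given $u$ and $z$, at most two indices $v$ have this midpoint. Therefore, summing over ordered pairs,
$$
(n-1-s)\Delta_s\le\frac2n\sum_{u\ne v}\iota_s\big(u,\lfloor(u+v)/2\rfloor\big)\le\frac4n\sum_{z=1}^n\sum_{u=1}^n\iota_s(u,z).
$$
The chain rule along a uniformly random order of the filters gives
$$
\sum_{s=0}^{n-1}\frac1n\sum_{u=1}^n\iota_s(u,z)=I(X_1,\dots,X_n;S_z)\le q\ln k .
$$
Combining the last two displays, with $n=t+2$,
\begin{equation}\label{eq:weighted}
\sum_{s=0}^{t}(t+1-s)\Delta_s\le4(t+2)\,q\ln k .
\end{equation}

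For general $n$ and $s\le t$, the number $\Delta_s$ is the average of the same quantity over all sets of $t+2$ filters. So (\ref{eq:weighted}) holds for every $n\ge t+2$, with $q=p+1$. Its weights sum to $(t+1)(t+2)/2$, which proves the first claim.

Now let $G$ be a tree and choose a root. For a set of $t+2$ filters, keep only the paths from the root to their vertices. Summing out the other hidden variables leaves a model on a tree with at most $t+2$ childless vertices. By Lemma~\ref{lem:tree}, (\ref{eq:weighted}) holds for this set with $q=2+\log(t+2)$. Averaging over the sets proves the second claim.\qed

\section{Proof of Theorem~\ref{thm:lower}}
The last sentence of the theorem follows from Lemma~\ref{lem:tree}. For the rest, we first introduce a measure of information that does not grow along the carrier.

\subsection{Channels and Sources}
Let $W$ be a channel from $\{\pm1\}$ to a finite set. Write $W_s$ for its output law when the input has mean $s$. Then $W_s(y)=W_0(y)(1+s\,m(y))$ for a function $m$ with $|m|\le1$. Define
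$$
\phi(W):=\sum_yW_0(y)\,\frac{m(y)^2}{1-m(y)^2/4},\qquad \CD(P,Q):=\KL(P\|Q)+\KL(Q\|P).
$$
The divergence $\CD$ is jointly convex and is additive over product laws. The identity channel has $\phi=4/3$.

\begin{lemma}\label{lem:chan}
Every channel $W$ satisfies:
\begin{itemize}
\item[(a)] $4\phi(W)\le\CD(W_1,W_{-1})$.
\item[(b)] $\frac12\CD(W_{s+a},W_{s-a})+\frac12\CD(W_{-s+a},W_{-s-a})\le4a^2\phi(W)$ if $a\ge0$ and $|s|+a\le\frac12$.
\item[(c)] $\CD(W_s,W_{s'})\le\phi(W)$ if $|s|,|s'|\le\frac12$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $f(\rho)=\sum_yW_0(y)m(y)^2/(1+\rho m(y))\ge0$. For $s\le s'$,
$$
\CD(W_{s'},W_s)=(s'-s)\sum_yW_0(y)m(y)\ln\frac{1+s'm(y)}{1+s\,m(y)}=(s'-s)\int_s^{s'}f(\rho)\,d\rho .
$$
The even part of $f$ is $F(\rho)=\sum_yW_0(y)m(y)^2/(1-\rho^2m(y)^2)$. It is convex and nondecreasing on $[0,1)$, and $F(1/2)=\phi(W)$. By Jensen's inequality, $\CD(W_1,W_{-1})=4\int_0^1F\ge4F(1/2)$, which is (a). The left side of (b) equals $2a\int_{s-a}^{s+a}F$, which is at most $4a^2F(1/2)$. For (c), enlarge the interval to $[-\frac12,\frac12]$ and use (b).
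\end{proof}

A {\it source} of size $N$ with $k$ states is the vector $V\in\{\pm1\}^N$ of leaf values of a Markov chain on a rooted tree. We require that internal vertices have at most $k$ states and at least two children, and that vertices of equal depth have equally many children. If these numbers are $d_1,d_2,\dots$, the tree is a minor of the complete binary tree of height
\begin{equation}\label{eq:height}
\textstyle\sum_i\lceil\log d_i\rceil\le2\log N .
\end{equation}

We call $Y$ a {\it $\lambda$-observation} of $V$ if the joint law of $(V,Y)$ can be produced as follows. Send the coordinates $V_j$ independently through channels $W^j$ with $\sum_j\phi(W^j)\le\lambda N$, and then apply a randomized map to the outputs. For a random vector $U$ put
$$
\Off(U\mid Y):=\sum_{i\ne j}\big|\E\Cov(U_i,U_j\mid Y)\big| .
$$

\begin{definition}{\rm (Sensitive Source)}
A source $V$ is {\it $(g,\lambda)$-sensitive} if $\Off(V\mid Y)\ge gN/\lambda$ for every $\lambda$-observation $Y$. It is {\it robustly} $(g,\lambda)$-sensitive if each $V_j$ is uniform and $\Off(V+\eta\mid Y)\ge gN/\lambda$ for every such $Y$ and every random vector $\eta$ with $\E\eta\eta^{\top}\preceq\mathrm{Id}$. The vector $\eta$ may depend on $(V,Y)$ in any way.
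\end{definition}

\begin{lemma}\label{lem:model}
Suppose a source with $k$ states is $(g,\lambda)$-sensitive, its tree is a minor of $G$, and $\lambda N\le t/3$. Then some $k$-state model on $G$ has $\Delta(J)\ge g/(6t)$ whenever $|J|\le t$.
\end{lemma}
\begin{proof}
Use equality factors to give each branch set of the minor a common state. Put each transition kernel on an edge between the two corresponding branch sets, put the root law on a vertex of the root's branch set, and make all unused vertices constant. This realizes the source on $G$. For each leaf $j$, attach $2t$ filters with conditional mean $\kappa V_j$, where $\kappa^2=3\lambda N/(4t)\le1/4$.

Suppose $J$ contains $t_j$ filters of leaf $j$. By Lemma~\ref{lem:chan}(a), additivity, and part (b) for the identity channel, these filters form a channel with $\phi\le\frac43\kappa^2t_j$. So $X_J$ is a $\lambda$-observation of $V$. Two unfrozen filters at leaves $i\ne j$ have conditional covariance $\kappa^2\Cov(V_i,V_j\mid X_J)$. Each ordered pair of leaves has at least $t^2$ such pairs of filters, and there are at most $4t^2N^2$ pairs in all. Hence
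$$
\Delta(J)\ge\frac{\kappa^2}{4N^2}\cdot\frac{gN}{\lambda}=\frac{3g}{16t}\ge\frac g{6t}.\qedhere
$$
\end{proof}

We will use the fact that $U\mapsto(\E\Var(U\mid Y))^{1/2}$ is a seminorm on real random variables, bounded by the $L^2$ norm.

\begin{lemma}\label{lem:base}
Let $Z$ be a uniform sign. The two-state source $V=(Z,\dots,Z)$ of size $64$ is robustly $(\frac1{16},\frac1{256})$-sensitive.
\end{lemma}
\begin{proof}
Let $Y^0$ be the channel outputs before the randomized map, and let $P_\pm$ be their laws given $Z=\pm1$. Write $m_j$ for the function $m$ of the channel $W^j$. The map can only increase the expected conditional variance of $Z$, so
\begin{align*}
(\E\Var(Z\mid Y))^{1/2}&\ge\E\sqrt{\Var(Z\mid Y^0)}=\sum_y\sqrt{P_+(y)P_-(y)}\\
&=\prod_j\sum_yW^j_0(y)\sqrt{1-m_j(y)^2}\ \ge\ 1-\sum_j\phi(W^j)\ \ge\ \tfrac34 .
\end{align*}
Also $\|\sum_j\eta_j\|_{L^2}\le8$ and $\|V_j+\eta_j\|_{L^2}\le2$. Subtracting the diagonal terms from the conditional variance of $\sum_j(V_j+\eta_j)$ gives
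$$\Off(V+\eta\mid Y)\ge(48-8)^2-64\cdot4\ge1024=\tfrac1{16}\cdot64\cdot256.\qedhere$$
\end{proof}

All vertices of this source have the same state, so the model of Lemma~\ref{lem:model} needs only one hidden vertex. Consequently, on every graph there is a two-state model with
\begin{equation}\label{eq:baseline}
\Delta(J)\ge\frac1{96t}\quad\text{whenever }|J|\le t .
\end{equation}

\subsection{Adding a Carrier}
\begin{lemma}\label{lem:amp}
Let $V$ be a robustly $(g,\lambda)$-sensitive source of size $N$ with $k$ states. Let $L\ge1$ be an integer and $K=64L$. Then there is a robustly $(Lg/32,\lambda/K)$-sensitive source of size $(KN)^L$ with $2k$ states.
\end{lemma}
\begin{proof}
{\it Construction.} Put $d=KN$, $\alpha=d^{-1/2}\le1/8$ and $\lambda'=\lambda/K$. Take the complete $d$-ary tree of height $L$. We call its vertices nodes, and its leaves have height $0$. Each node $w$ has a carrier bit $B_w$, which is uniform at the root. Each internal node $w$ draws a fresh independent copy $V^w$ of $V$. Its children are indexed by $z=(j,i)\in[N]\times[K]$. Given $(B_w,V^w)$, their bits are drawn independently with means
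$$
\mu_z=\alpha B_w+\tfrac14(-1)^iV^w_j .
$$
The new source $V'$ consists of the bits at the leaves. Each of them is uniform.

To write $V'$ as a Markov chain, replace each internal node $w$ by the tree that generates $V^w$, with $B_w$ appended to every state. The vertex with state $(B_w,V^w_j)$ receives the $K$ children $(j,i)$. This tree has the required shape and at most $2k$ states.

Fix a $\lambda'$-observation $Y$ of $V'$ and a vector $\eta$ with $\E\eta\eta^\top\preceq\mathrm{Id}$. Put $\Gamma_{uv}=\E\Cov(B_u+\eta_u,B_v+\eta_v\mid Y)$ for leaves $u,v$. Write $u\le w$ if $u$ is a leaf of the subtree at $w$, and $u\wedge v$ for the lowest common ancestor.

{\it Step 1: information about the carrier.} Let $W^w$ be the channel from $B_w$ to the channel outputs at the leaves $u\le w$. Given $B_w$, its output law is the mixture over $V^w$ of the product laws $\bigotimes_zW^z_{\mu_z}$. Apply Lemma~\ref{lem:chan}(a), then convexity and additivity of $\CD$. Since each $V^w_j$ is uniform, part (b) with $s=1/4$ and $a=\alpha$ gives
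\begin{equation}\label{eq:rec}
\phi(W^w)\le\alpha^2\sum_z\phi(W^z)=\frac1d\sum_z\phi(W^z).
\end{equation}
Call an internal node $w$ {\it light} if $\avg_{u\le w}\phi(W^u)\le2\lambda'$. By Markov's inequality, at least half of the nodes at each height $h\ge1$ are light. Iterating (\ref{eq:rec}) shows that the children of a light node satisfy
\begin{equation}\label{eq:light}
\sum_z\phi(W^z)\le2d\lambda'.
\end{equation}

{\it Step 2: if $w$ is light, then $Y$ is a $\lambda$-observation of $V^w$.} Send $V^w_j$ through the channel whose output law on input $\sigma$ is $\bigotimes_{i}W^{(j,i)}_{(-1)^i\sigma/2}$. By Lemma~\ref{lem:chan}(a) and (c), this channel has $\phi\le\frac14\sum_i\phi(W^{(j,i)})$. By (\ref{eq:light}), the sum over $j$ is at most $d\lambda'/2\le\lambda N$.

We now describe the randomized map. Sample $B_w$, and the outputs at all leaves outside the subtree of $w$, from their joint law. They are independent of $V^w$. Then, independently for each child $z$ and with probability $1/2$, replace its output by a sample from $W^z_{2\alpha B_w}$. Since $W^z_s$ is affine in $s$, the output of $z$ now has law $W^z_{\mu_z}$. We have reproduced the joint law of $V^w$ and all the leaf outputs. Finally apply the map that defines $Y$.

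{\it Step 3: reading the signal from sums.} For $w$ of height $h$, let $R_w=d^{-h/2}\sum_{u\le w}B_u$. As $K$ is even, $\sum_z\mu_z=\sqrt d\,B_w$. Hence
$$
R_w-B_w=d^{-1/2}\sum_z(R_z-\mu_z).
$$
We claim that $\E[R_w\mid B_w]=B_w$ and $\E(R_w-B_w)^2\le h$. This is clear at the leaves. If it holds for the children of $w$, then the variables $R_z-\mu_z$ are independent and centered given $(B_w,V^w)$, and
$$\E(R_z-\mu_z)^2=\E(R_z-B_z)^2+\E(B_z-\mu_z)^2\le h .$$
The claim follows for $w$. Now define
$$
\widehat V_j=\frac4K\,d^{-(h-1)/2}\sum_{i=1}^K(-1)^i\sum_{u\le(j,i)}(B_u+\eta_u),\qquad j\in[N].
$$
We have $\frac4K\sum_i(-1)^i\mu_{(j,i)}=V^w_j$. So for a unit vector $y\in\mathbb R^N$, the error $\langle y,\widehat V-V^w\rangle$ is a linear combination of the $R_z-\mu_z$ plus a linear combination of the $\eta_u$. Both coefficient vectors have norm $4/\sqrt K$. Therefore
$$
\big\|\langle y,\widehat V-V^w\rangle\big\|_{L^2}\le\frac{4(\sqrt h+1)}{\sqrt K}\le1 .
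$$

{\it Step 4: summing over heights.} Let $w$ be light, of height $h$. By Steps 2 and 3, the robust sensitivity of $V$ applies to $\widehat V$. Different coordinates of $\widehat V$ use different children of $w$, so
$$
\frac{gN}\lambda\le\Off(\widehat V\mid Y)\le\frac{16}{K^2d^{h-1}}\sum_{u\wedge v=w}|\Gamma_{uv}| .
$$
Thus $\sum_{u\wedge v=w}|\Gamma_{uv}|\ge g\,d^h/(16\lambda')$. There are at least $d^{L-h}/2$ light nodes at each height $h=1,\dots,L$, and each pair of leaves has one lowest common ancestor. Summing gives $\Off(V'+\eta\mid Y)\ge Lg\,d^L/(32\lambda')$.
\end{proof}

\subsection{Proof of Part (ii)}
We claim that for every $r\ge1$ and every real $y\ge6$ there is a robustly $(g,\lambda)$-sensitive source with $2^r$ states such that
\begin{equation}\label{eq:iter}
N\le2^y,\qquad\lambda\le\frac1{256},\qquad g\ge\frac{y}{16\cdot192^{\,r-1}\Log^{(r-1)}y}.
\end{equation}
Lemma~\ref{lem:base} proves this when $r=1$, and also when $r\ge2$ and $y<64$. Suppose the claim holds for $r$, and let $y\ge64$. Use it with $\log y$ in place of $y$ to get a source of size $N\le y$. Apply Lemma~\ref{lem:amp} with
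$$L=\Big\lfloor\frac{y}{3\log y}\Big\rfloor\ge\frac y{6\log y}.$$
Since $64LN\le y^3$, the new source has size at most $y^{3L}\le2^y$. Its first parameter is at least
$$
\frac{y}{192\log y}\cdot\frac{\log y}{16\cdot192^{\,r-1}\Log^{(r)}y},
$$
which proves (\ref{eq:iter}) for $r+1$.

If $x<18$, part (ii) follows from (\ref{eq:baseline}). Otherwise take $y=x/3$. Then $2\log N\le x-2\le b$, so the tree of the source is a minor of $G$ by (\ref{eq:height}). Also $N\le t$, so $\lambda N\le t/3$. Lemma~\ref{lem:model} completes the proof.\qed

\subsection{Proof of Part (i)}
\begin{lemma}\label{lem:three}
Let $L$ be a sufficiently large integer, $d=(36L)^2$ and $\lambda=\ln L/(8d)$. There is a $(\ln L/6912,\lambda)$-sensitive source of size $d^L$ with three states.
\end{lemma}
\begin{proof}
{\it Construction.} Put $\alpha=d^{-1/2}$. Again take the complete $d$-ary tree of height $L$, with a bit $B_w$ at each node and a uniform bit at the root. Each internal node draws an independent flag $\xi_w\in\{0,1\}$ with $\Pr(\xi_w=1)=1/L$. The bits of its children $z=1,\dots,d$ are drawn independently with means
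$$
\mu_z=(1-\xi_w)\,\alpha B_w+\xi_w\,(-1)^z/2 .
$$
These means depend only on $(1-\xi_w)B_w\in\{-1,0,1\}$. Taking this as the state of $w$ makes the vector $V$ of leaf bits a source with three states.

Fix a $\lambda$-observation $Y$ of $V$. Define $W^w$, $R_w$, $\Gamma$ and light nodes as in Lemma~\ref{lem:amp}, with $\eta=0$ and with $\lambda$ in place of $\lambda'$. Inequality (\ref{eq:rec}) still holds, by convexity over $\xi_w$. Indeed, the case $\xi_w=1$ contributes no divergence, and the case $\xi_w=0$ is Lemma~\ref{lem:chan}(b) with $s=0$. So at least half of the nodes at each height are light, and the children of a light node satisfy $\sum_z\phi(W^z)\le\frac14\ln L$.

{\it Step 1: the flag stays uncertain.} Let $w$ be light, and let $P_0$ and $P_1$ be the laws of $Y$ given $\xi_w=0$ and $\xi_w=1$. The bit $B_w$ and the outputs outside the subtree of $w$ are independent of $\xi_w$. Conditioning on them, data processing and Lemma~\ref{lem:chan}(c) give
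$$\KL(P_1\|P_0)\le\sum_z\phi(W^z)\le\tfrac14\ln L .$$
Under $P_1$, the negative part of $\ln(P_1/P_0)$ is at most $P_0/P_1$ and so has mean at most $1$. Its positive part therefore has mean at most $1+\frac14\ln L$. For large $L$, Markov's inequality gives $P_1\{P_1/P_0\le L-1\}\ge1/2$. By Bayes' rule,
$$
\E\Var(\xi_w\mid Y)=\frac1L\,\E_{P_1}\Big[\Big(1+\frac{P_1}{(L-1)P_0}\Big)^{-1}\Big]\ge\frac1{4L}.
$$

{\it Step 2: reading the flag from sums.} Since $d$ is even, $d^{-1/2}\sum_z\mu_z=(1-\xi_w)B_w$. Also $R_w=d^{-1/2}\sum_zR_z$, and the $R_z$ are independent given $(B_w,\xi_w)$. Induction on the height $h$ of $w$ now gives
$$\E[R_w\mid B_w]=(1-1/L)^hB_w,\qquad\E[R_w^2\mid B_w]\le h+1 .$$
For the second bound, given $(B_w,\xi_w)$ the squared mean of $R_w$ is at most $1$ and its variance is at most $h$.

Put $\theta=(1-1/L)^{h-1}\ge1/3$. Since $\sum_z(-1)^z\mu_z=d\xi_w/2$,
$$
\sum_z(-1)^zR_z=\frac{\theta d}2\,\xi_w+\sum_z(-1)^z(R_z-\theta\mu_z).
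$$
The last sum has $L^2$ norm at most $\sqrt{dL}$. If $w$ is light, Step 1 shows that the first term on the right has seminorm at least $d/(12\sqrt L)=3\sqrt{dL}$. So the left side has expected conditional variance at least $4dL$. The diagonal terms contribute at most $\sum_z\E R_z^2\le dL$. Hence
$$
d^{-(h-1)}\sum_{u\wedge v=w}|\Gamma_{uv}|\ \ge\ \sum_{z\ne z'}\big|\E\Cov(R_z,R_{z'}\mid Y)\big|\ \ge\ 3dL .
$$
Summing over the light nodes of all heights gives
$$\Off(V\mid Y)\ge\frac32L^2d^L=\frac{\ln L}{6912}\cdot\frac{d^L}\lambda.\qedhere$$
\end{proof}

For $x$ below an absolute constant, part (i) follows from (\ref{eq:baseline}). For larger $x$, take $L=\lfloor\sqrt x\rfloor$. Then $\log N=2L\log(36L)\le x/3$ and $\lambda\le1/3$. As in part (ii), Lemma~\ref{lem:model} applies, and it gives $\Delta(J)\ge c\Log x/t$.\qed

\section{Proof of Theorem~\ref{thm:wide}}
\subsection{Upper Bound}
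Regard the filters as leaves of the tree. Replace hidden vertices of large degree by paths of copies with a common state, so that all degrees are at most three. In such a tree, any set $P$ of at least two filters is split by some edge into two parts of size at most $2|P|/3$. Starting from $[n]$, split in this way for $q=\lceil\log_{3/2}t\rceil$ rounds, leaving singletons alone. The final parts are singletons or have size at most $n/t$. So at most $n^2/(2t)$ unordered pairs are never separated.

For each part $P$ created by a split, put $m_P=\lceil t|P|/(2qn)\rceil$. Draw a sequence of $m_P$ independent uniform elements of $P$ and a uniform $r_P\in\{0,\dots,m_P-1\}$. Freeze the first $r_P$ elements of the sequence. All these choices are independent. Let $J$ be the union of the frozen elements. The parts created in one round are disjoint, so $|J|\le t/2$.

Consider a split into $A$ and $B$, with sequences $\mathbf u$ and $\mathbf v$. Let $J_0$ be the set frozen by all other parts, and let $Z$ be the state at a hidden endpoint of the splitting edge. For fixed $\mathbf u,\mathbf v,J_0$, the vectors $X_{\mathbf u}$ and $X_{\mathbf v}$ are independent given $(Z,X_{J_0})$. The chain rule, applied on both sides, gives
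$$
\sum_{i=1}^{m_A}\sum_{j=1}^{m_B}I\big(X_{u_i};X_{v_j}\mid X_{u_{<i}},X_{v_{<j}},X_{J_0}\big)=I(X_{\mathbf u};X_{\mathbf v}\mid X_{J_0})\le H(Z)\le\ln k .
$$
The elements $u_{r_A+1}$ and $v_{r_B+1}$ are independent, uniform, and independent of $J$. Taking expectations, we get
$$\E_J\avg_{u\in A,\,v\in B}I(X_u;X_v\mid X_J)\le\frac{\ln k}{m_Am_B}.$$
Pinsker's inequality gives $\E|\Cov(X_u,X_v\mid X_J)|\le\sqrt{2I(X_u;X_v\mid X_J)}$. By Jensen's inequality,
$$
\E_J\sum_{u\in A,\,v\in B}\E|\Cov(X_u,X_v\mid X_J)|\le|A||B|\sqrt{\frac{2\ln k}{m_Am_B}}\le\frac{2qn}t\sqrt{2|A||B|\ln k}.
$$
In each round the numbers $\sqrt{|A||B|}$ sum to at most $n/2$. So the separated unordered pairs contribute at most $q^2n^2\sqrt{2\ln k}/t$ in expectation. Since $|J|\le n/2-1$, at least $n^2/8$ unordered pairs are unfrozen. Therefore
$$\E_J\Delta(J)\le\frac{8q^2\sqrt{2\ln k}+4}{t},$$
and some choice of $J$ meets this bound.

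\subsection{Lower Bound}
Let $m=\lfloor\log k\rfloor\le t$. By (\ref{eq:baseline}) we may assume that $m$ exceeds a large absolute constant. Let the single hidden variable $Z$ be uniform on $\{\pm1\}^m$. Put $\theta=m^{-1/2}$ and $\psi(y)=\sin(\theta\sum_iy_i)$. For each $a\in\{\pm1\}^m$, attach $2t+2$ filters of type $a$. They have conditional mean $\kappa\,\psi(aZ)$, where $aZ$ is the coordinatewise product and $\kappa^2=m/(400t)$.

Fix $J$ with $|J|\le t$ and put $Y=X_J$. Each ordered pair of types, equal or not, has at least $(t+1)^2$ ordered pairs of distinct unfrozen filters. As $|\psi|\le1$,
\begin{equation}\label{eq:test}
\Delta(J)\ge\frac{\kappa^2}4\avg_{a,a'}\psi(aa')\Big(\E[\psi(aZ)\psi(a'Z)]-\E[\mu(a)\mu(a')]\Big),\qquad\mu(a):=\E[\psi(aZ)\mid Y].
\end{equation}
Expanding $\prod_j(\cos\theta+\mathrm{i}y_j\sin\theta)$ shows that the Fourier coefficient $\widehat\psi(S)$ vanishes for even $|S|$. For odd $|S|$ it has modulus $\sin^{|S|}\theta\cos^{m-|S|}\theta$. The largest modulus is $\gamma=\sin\theta\cos^{m-1}\theta$, which is the coefficient of each singleton. Moreover $m\gamma^2\to1/e$ as $m\to\infty$, and $\sum_S\widehat\psi(S)^2=\frac12(1-\cos^m2\theta)\le\frac12$. For large $m$, the first term in the average in (\ref{eq:test}) is therefore
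$$
\sum_S\widehat\psi(S)^3\ge m\gamma^3-\gamma\big(\tfrac12-m\gamma^2\big)\ge\gamma/5 .
$$
The second term is $\E\sum_S\widehat\psi(S)\widehat\mu(S)^2\le\gamma\,\E\avg_a\mu(a)^2$.

To bound it, let $Z'$ be a conditionally independent copy of $Z$ given $Y$. If $z$ and $z'$ are at Hamming distance $h$, then
$$
\avg_a\psi(az)\psi(az')=\tfrac12\big(\cos^h2\theta-\cos^{m-h}2\theta\big)\le\tfrac12|m-2h|(1-\cos2\theta)\le\frac{|\langle z,z'\rangle|}m .
$$
So $\E\avg_a\mu(a)^2\le\E|\langle Z,Z'\rangle|/m$. Given $Z$, each filter has divergence at most $\kappa^2$ from a uniform sign. Hence $I(Z;Z')\le I(Z;Y)\le t\kappa^2=m/400$. For independent uniform vectors, the mean of $e^{|\langle z,z'\rangle|/10}$ is at most $2e^{m/200}$. The variational formula for relative entropy now gives
$$
\tfrac1{10}\E|\langle Z,Z'\rangle|\le\frac m{400}+\ln2+\frac m{200}\le\frac m{100}
$$
for large $m$. Thus the second term is at most $\gamma/10$, and (\ref{eq:test}) yields $\Delta(J)\ge\kappa^2\gamma/40\ge c\sqrt m/t$.\qed

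\end{document}
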